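\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\dc}{d_{\mathrm{conc}}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dv}{\operatorname{div}_P}
\newcommand{\one}{\mathbf 1}

\title{Gaussian Limits of Sample Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The unordered $n$-samples in a closed Riemannian manifold $M$ form the orbifold $M^n/S_n$, and for large $n$ these orbifolds fill out the $p$-Wasserstein space over $M$. This is a law of large numbers for the spaces themselves. We ask for the corresponding central limit theorem, and for how much of $M$ survives in it.

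We equip sample space with the law of an i.i.d.\ sample and magnify its metric by $\sqrt n$. The resulting spaces converge in Gromov's observable distance if and only if $1/p>1/2-1/\dim M$. The limit is white noise on $M$ with a negative Sobolev norm. For all other exponents, no rescaling produces a limit other than a point. For $p=2$, two manifolds have the same limit exactly when they are isospectral. For every other $p>1$ in the range of convergence, they have the same limit exactly when they are isometric. In the range of convergence we also obtain all limit laws of Wasserstein-Lipschitz statistics.
\end{abstract}

\maketitle

\section{Introduction}

Harms, Michor, Pennec, and Sommer \cite{HMPS} propose to study statistics on a space $M$ through the geometry of the \emph{sample space} $M^n/S_n$. Its metric $\bar d_p$ is the $p$-Wasserstein distance between empirical laws, and Fr\'echet means and $k$-means are metric projections onto its skeleta. They prove that sample spaces converge, in a Gromov--Hausdorff type sense, to the Wasserstein space over $M$ \cite[4.7 and 4.8]{HMPS}.

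A random sample from a distribution $P$ visits only a shrinking neighborhood of one point of this limit, namely $P$. This paper is about the geometry of that neighborhood. \emph{If sample space is given the law of an i.i.d.\ sample and is magnified, does it converge? If so, what does the limit remember about $M$?}

The obvious approach fails. Already in dimension two, the distance between two independent samples is of larger order than $n^{-1/2}$ \cite{AKT,AST}. At the scale of the central limit theorem, typical points of sample space therefore drift infinitely far apart. Nevertheless, the \emph{Lipschitz functions} on sample space may converge, and this is what Gromov's observable distance measures. It is also the natural notion for statistics, since these functions are the statistics which are stable under perturbations of the data.

\subsection{Background}

The observable distance was introduced in \cite[Chapter~$3\frac12$]{Gromov} and is developed in \cite{Shioya}. Gaussian limits in this distance, or in the weaker topology of pyramids, are known for spheres, ellipsoids, and classical groups \cite{Shioya,KS,CSUY}. The closest result to ours is that of Kazukawa and Shioya \cite{KS}, who show that high-dimensional ellipsoids converge to infinite products of Gaussian lines with varying variances. Limits of this kind are realized as extended metric measure spaces in \cite{GSV}. We are not aware of earlier work on the limit of $M^n/S_n$ in this sense.

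On the probabilistic side, symmetric statistics with given kernels converge to multiple Wiener integrals \cite{RV,DM}. These theorems involve no metric on sample space, and they do not say which sequences of statistics have convergent kernels. The linearization of Wasserstein distances by negative Sobolev norms is well known; see e.g.\ \cite{AST}. It yields limit laws for particular statistics such as smoothed Wasserstein distances \cite{GKNR}. For arbitrary $\bar d_p$-Lipschitz statistics, tensorization of the Poincar\'e inequality bounds the fluctuations by $n^{-1/\max\{p,2\}}$; see \cite{GM,BL}. For $p>2$ this is too weak for a limit theorem at scale $\sqrt n$. Concentration of matching costs for large $p$ has been proven using the regularity of optimal matchings \cite{DMT,GKT}, a tool which is not available for general statistics.

Finally, Lenze \cite[Theorem~C]{Lenze} has shown that a complete connected Riemannian manifold is determined by its $2$-Wasserstein space. Thus, for $p=2$, the limit in \cite{HMPS} loses no information about $M$.

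\subsection{Overview and results}

Let $M$ be a closed connected Riemannian manifold of dimension $m$, let $P$ be a probability distribution with smooth positive density, and let $1\le p<\infty$. We write $\cX_n$ for the space $M^n/S_n$ with metric $\sqrt n\,\bar d_p$ and with the law of an i.i.d.\ sample from $P$. The exponent $p$ is called \emph{subcritical} if
\[
m\le2\qquad\text{or}\qquad p<\frac{2m}{m-2}.
\]

Section~\ref{sec:obs} introduces the candidate limit $\cG$, which is the white noise of $P$ together with the dual Sobolev norm of order $-1$ and exponent $p$. For $p=2$ it is the product of Gaussian lines with variances $1/\lambda_1,1/\lambda_2,\dots$, where $\lambda_k$ are the Laplace eigenvalues of $(M,P)$; see \ref{ex:two}.

Section~\ref{sec:fluct} shows that the largest standard deviation of a $1$-Lipschitz statistic for $\bar d_p$ is of order
\[
n^{-\min\{1/2,\ 1/p+1/m\}};
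\]
see \ref{thm:size}. The gain over tensorization is due to permutation invariance. If $p$ is not subcritical, then the gaps between sample points are visible at this scale. As a consequence, no rescaling of the metrics gives a non-trivial limit in observable distance, even along a subsequence; see \ref{thm:nolimit}.

Section~\ref{sec:clt} contains the first main result, Theorem~\ref{thm:clt}: \emph{for every subcritical $p$, the spaces $\cX_n$ converge to $\cG$.} This identifies all limit laws of Lipschitz statistics. It also shows that their largest asymptotic standard deviation is the best constant in a Sobolev inequality on $M$; see \ref{cor:laws}.

Section~\ref{sec:rigid} contains the second main result, Theorem~\ref{thm:rigid}, which compares two pairs $(M,P)$ and $(M',P')$. \emph{For $p=2$, the observable distance between their sample spaces tends to zero if and only if the pairs are isospectral. For subcritical $p\notin\{1,2\}$, it tends to zero if and only if there is a measure-preserving isometry between them.} In particular, for $p=2$ the limit does not even determine the fundamental group of $M$, whereas for $p$ arbitrarily close to $2$ it determines the metric; see \ref{ex:iso}.

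The classical results on which the proofs rely are stated in the appendix.

\subsection{Open problems and future work}

The convergence theorem includes $p=1$, but we do not know whether the limit determines $M$ in this case. Our argument uses the uniform smoothness of the limiting norm, which fails for $p=1$.

At the critical exponent, the scale of the central limit theorem coincides with the scale at which sample points have unit spacing. We expect a limit in the weaker sense of pyramids, built from white noise and Poisson configurations, but we do not prove this. It would also be interesting to find the critical exponent for stratified spaces $M$.

\section{Observables on sample spaces}\label{sec:obs}

Throughout the paper, $(M,d)$ is a closed connected Riemannian manifold of dimension $m\ge1$, and $P$ is a probability distribution on $M$ with smooth positive density. We fix $p\in[1,\infty)$ and set
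\[
r\coloneqq\frac p{p-1}\in(1,\infty],\qquad
\beta\coloneqq1-m\Big(\frac12-\frac1p\Big)=1-m\Big(\frac1r-\frac12\Big).
\]
Thus, $p$ is subcritical if and only if $\beta>0$. We write $\sd$ for the standard deviation. Positive constants $c,C$ may change from line to line and never depend on $n$.

\begin{definition}[Observable distance]\label{def:dconc}
An \emph{observed space} is a standard probability space together with a non-empty set of real random variables, called \emph{observables}, which is stable under adding constants. The observables of a metric measure space are its $1$-Lipschitz functions.

A coupling of two observed spaces places both sets of observables on one probability space. There they have a Hausdorff distance with respect to the Ky Fan metric
$\inf\{\epsilon:\PP(|f-g|>\epsilon)\le\epsilon\}$.
The \emph{observable distance} $\dc$ is the infimum of this Hausdorff distance over all couplings.
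\end{definition}

The triangle inequality follows by gluing couplings. On metric measure spaces this is Gromov's distance, because every coupling can be parameterized by the unit interval. Replacing the metric by a set of functions is a standard device; compare \cite{HSS}.

\begin{definition}[Magnified sample spaces]
For $x,y\in M^n$ let $d_p(x,y)\coloneqq(\frac1n\sum_id(x_i,y_i)^p)^{1/p}$, let $\pi\colon M^n\to M^n/S_n$ be the projection, and let $\bar d_p$ be the quotient metric. We set
\[
\cX_n\coloneqq\big(M^n/S_n,\ \sqrt n\,\bar d_p,\ \pi_*P^n\big).
\]
Its observables are identified with the set $\cL_n$ of symmetric functions $f$ on $M^n$ such that $|f(x)-f(y)|\le\sqrt n\,d_p(x,y)$. The empirical law of $x\in M^n$ is denoted by $P_n$.
\end{definition}

Let $\nabla_i$ denote the gradient in the $i$-th variable. For $p>1$, the duality of $\ell^p$ and $\ell^r$ shows that every $f\in\cL_n$ satisfies
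\begin{equation}\label{eq:grad}
\sum_{i=1}^n|\nabla_if|^r\le n^{1-r/2}\qquad\text{almost everywhere.}
\end{equation}

For the rest of this section $p$ is subcritical. Let $-\dv$ be the adjoint of $\nabla$ in $L^2(P)$, and let $\Delta\coloneqq-\dv\nabla$. The space $H$ of centered functions in $L^2(P)$ has an orthonormal basis of smooth eigenfunctions $\phi_1,\phi_2,\dots$ of $\Delta$ with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. We identify $V_k\coloneqq\operatorname{span}(\phi_1,\dots,\phi_k)$ with $\R^k$, and $V\coloneqq\bigcup_kV_k$ with the finitely supported sequences in $\R^{\mathbb N}$. The sequences in $V$ with rational entries form the group $V_{\mathbb Q}$.

Let $W$ be the space of centered functions in the Sobolev space $W^{1,r}(M)$, with norm $\|h\|_W\coloneqq\|\nabla h\|_{L^r(P)}$. By \ref{app:sobolev} there is a smallest finite constant $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
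\|h\|_{L^2(P)}\le\Lambda\|h\|_W,\qquad h\in W.
\end{equation}
The dual norm $\|v\|_*\coloneqq\sup\{\langle v,h\rangle:\|h\|_W\le1\}$, where $\langle v,h\rangle=\int vh\,dP$, satisfies $\|v\|_*\le\Lambda\|v\|_{L^2(P)}$.

\begin{definition}[Gaussian sample space]
Let $\gamma$ be the standard Gaussian product measure on $\R^{\mathbb N}$. The \emph{Gaussian sample space} $\cG$ is $(\R^{\mathbb N},\gamma)$ together with the set $\cL$ of all measurable functions $F$ which satisfy, for every $v\in V$,
\begin{equation}\label{eq:lip}
|F(\omega+v)-F(\omega)|\le\|v\|_*\qquad\text{for $\gamma$-almost all }\omega.
\end{equation}
For $h\in H$ we write $\omega(h)\coloneqq\sum_k\omega_k\langle\phi_k,h\rangle$. This is the \emph{white noise} of $P$.
\end{definition}

\begin{lemma}[Finite-dimensional description]\label{lem:finite}
A measurable function $F$ belongs to $\cL$ if and only if $F\in L^2(\gamma)$ and each $F_k\coloneqq\E[F\mid\omega_1,\dots,\omega_k]$ has a version which is $1$-Lipschitz on $(V_k,\|\cdot\|_*)$. In this case $\sd(F)\le\Lambda$. Moreover, $\cL$ is closed under convergence in probability, and it suffices to verify \eqref{eq:lip} for $v\in V_{\mathbb Q}$.
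\end{lemma}

\begin{proof}
The translates of $\gamma$ by a bounded subset of $V_k$ have uniformly integrable densities. Hence $F(\cdot+v)$ depends continuously, in probability, on $F$ and on $v\in V_k$. This proves the last sentence of the lemma. It also proves that the stated condition is sufficient, because $F_k\to F$ in $L^2$.

If $F\in\cL$ is integrable, then $F_k$ satisfies \eqref{eq:lip} for $v\in V_k$, and mollification gives a $1$-Lipschitz version. This version is $\Lambda$-Lipschitz for the Euclidean norm. The Gaussian Poincar\'e inequality gives $\sd(F_k)\le\Lambda$, and therefore $\sd(F)\le\Lambda$. For arbitrary $F\in\cL$ we apply this to its truncations. Fatou's lemma then yields $\iint(F(\omega)-F(\tilde\omega))^2\,d\gamma\,d\gamma\le2\Lambda^2$, so $F\in L^2(\gamma)$.
\end{proof}

For $p\neq2$ the functions $F_k$ need not belong to $\cL$, since the orthogonal projection $\Pi_k\colon H\to V_k$ need not contract the norm of $W$. This can be repaired using the heat flow.

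\begin{lemma}[Cylindrical approximation]\label{lem:cyl}
For any $F\in\cL$ and $\epsilon>0$ there are $k\in\mathbb N$, a compact set $K\subset V_k$ with $\max_{u\in K}\|u\|_W<1$, and a bounded function $G\colon V_k\to\R$ such that
\[
|G(a)-G(b)|\le\max_{u\in K}|\langle a-b,u\rangle|,\qquad
\|G(\omega_1,\dots,\omega_k)-F\|_{L^2(\gamma)}<\epsilon.
\]
\end{lemma}

\begin{proof}
Let $t>0$. By \ref{app:heat} and \eqref{eq:Lambda}, the operator $T\coloneqq\Pi_ke^{-t\Delta}$ has norm at most $e^{(\kappa+1)t}$ on $W$ once $k$ is large. With $\gamma_k$ the standard Gaussian measure on $V_k$, define
\[
\tilde G(a)\coloneqq\int_{V_k}F_k\big(Ta+(1-T^2)^{1/2}z\big)\,\gamma_k(dz).
\]
By \ref{lem:finite},
\[
|\tilde G(a)-\tilde G(b)|\le\|T(a-b)\|_*=\sup_{\|h\|_W\le1}\langle a-b,Th\rangle.
\]
By Mehler's formula, passing from $F$ to $\tilde G$ multiplies the Hermite coefficient with multi-index $\alpha$ by $\exp(-t\sum_j\alpha_j\lambda_j)$ if $\alpha$ is supported in $\{1,\dots,k\}$, and by zero otherwise. Thus, $\tilde G\to F$ in $L^2(\gamma)$ as $t\to0$ and $k\to\infty$. Let $K$ be the closure of the image of the unit ball of $W$ under $e^{-(\kappa+2)t}T$, and let $G$ be $e^{-(\kappa+2)t}\tilde G$, truncated at a sufficiently high level.
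\end{proof}

\begin{example}[The quadratic case]\label{ex:two}
For $p=2$, the space $\cG$ depends only on the sequence $(\lambda_k)$. It is the product of Gaussian lines with variances $1/\lambda_k$, with increments measured in the $\ell^2$ norm.
\end{example}

\begin{proof}
One has $\|h\|_W^2=\sum_k\lambda_k\langle\phi_k,h\rangle^2$ and hence $\|v\|_*^2=\sum_kv_k^2/\lambda_k$. Now use the coordinates $\omega_k/\sqrt{\lambda_k}$.
\end{proof}

Such products are the Gaussian spaces of \cite{KS}. By Weyl's law, $\sum_k1/\lambda_k$ is finite only for $m=1$. In all higher dimensions, two independent points of the product are almost surely at infinite distance.

\section{Fluctuations of observables}\label{sec:fluct}

In this section $p\in[1,\infty)$ is arbitrary. For $p>2$, a $1$-Lipschitz function on the ordered space $(M^n,d_p)$ can fluctuate at order $n^{-1/p}$, simply by depending on $x_1$ alone. The following inequality shows how symmetry excludes this.

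\begin{lemma}[Poincar\'e inequality on sample space]\label{lem:poincare}
Assume $1<r\le2$. Let $Q$ be an absolutely continuous probability distribution on $M$ such that $\sd_Q(h)\le\Lambda_Q\|\nabla h\|_{L^r(Q)}$ for all Lipschitz functions $h$. Then every symmetric Lipschitz function $f$ on $M^n$ satisfies, under $Q^n$,
\[
\E|f-\E f|^r\le C_r\,\Lambda_Q^r\,n^{r/2-1}\sum_{i=1}^n\E|\nabla_if|^r,
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Let $\E_k$ denote conditional expectation given $x_1,\dots,x_k$, let $D_k\coloneqq\E_kf-\E_{k-1}f$, and let
\[
s(x_1,\dots,x_{n-1})\coloneqq\sd_Q\big(f(x_1,\dots,x_{n-1},\cdot)\big).
\]
By the symmetry of $f$, the variable $\E_kf$ is the value at $z=x_k$ of the function $z\mapsto\E_{k-1}f(x_1,\dots,x_{n-1},z)$. Since the standard deviation is a seminorm, Minkowski's inequality gives
\[
(\E_{k-1}D_k^2)^{1/2}\le\E_{k-1}s,\qquad k=1,\dots,n.
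\]
The same function $s$ appears for every $k$. Thus, by \ref{app:mart}(1) and (2),
\[
\E|f-\E f|^r\le C_r\,n^{r/2}\,\E\max_k(\E_{k-1}s)^r\le C_r\,n^{r/2}\,\E s^r\le C_r\,\Lambda_Q^r\,n^{r/2}\,\E|\nabla_nf|^r.
\]
Finally, $\E|\nabla_if|^r$ does not depend on $i$.
\end{proof}

Related square-function inequalities on Poisson space can be found in \cite{HP}. The passage to tail bounds follows Gromov and Milman \cite{GM}.

\begin{lemma}[Exponential tails]\label{lem:tails}
If $\beta\ge0$, then $\PP(|f-\E f|>t)\le Ce^{-ct}$ for all $n\in\mathbb N$, $f\in\cL_n$, and $t\ge0$.
\end{lemma}

\begin{proof}
For $p<2$ one has $d_p\le d_2$, so it suffices to treat $p\ge2$. Then \ref{lem:poincare} applies to $Q=P$ by \ref{app:sobolev}. Normalize $f$ to have median zero, and let $g\coloneqq\min\{(f-t)_+,a\}$ with $t\ge0$ and $a>0$. As $g$ vanishes with probability at least $1/2$, one has $|\E g|\le2\|g-\E g\|_r$. The gradient of $g$ vanishes almost everywhere on $\{f\le t\}$. Hence \ref{lem:poincare} and \eqref{eq:grad} give
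\[
a\,\PP(f>t+a)^{1/r}\le\|g\|_r\le3\|g-\E g\|_r\le C\,\PP(f>t)^{1/r}.
\]
Choose $a=2C$ and iterate, and do the same for $-f$. This gives exponential tails around the median, and consequently around the mean.
\end{proof}

The obstruction to convergence comes from the following local statistics.

\begin{lemma}[Gaps in a sample]\label{lem:gaps}
For $y\in M$, the function $R_y(x)\coloneqq n^{1/m}\min_id(x_i,y)$ is $n^{1/p+1/m}$-Lipschitz for $\bar d_p$. For distinct points $y_1,\dots,y_J$, the variables $R_{y_1},\dots,R_{y_J}$ converge jointly in law to independent variables, whose densities are bounded by a constant depending only on $(M,P)$.
\end{lemma}

\begin{proof}
The first claim follows from $\max_id(x_i,x_i')\le n^{1/p}d_p(x,x')$. Let $c_j$ be the density of $P$ at $y_j$ times the volume of the Euclidean unit ball. For fixed $t_j\ge0$, the balls $B(y_j,t_jn^{-1/m})$ are eventually disjoint, and
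\[
\PP(R_{y_j}>t_j\text{ for all }j)=\Big(1-\sum_jP\big(B(y_j,t_jn^{-1/m})\big)\Big)^n\longrightarrow\prod_je^{-c_jt_j^m}.
\]
The numbers $c_j$ are uniformly bounded, and hence so are the limiting densities.
\end{proof}

\begin{theorem}[Size of fluctuations]\label{thm:size}
Let $\sigma_n$ be the supremum of $\sd(T)$ over all $1$-Lipschitz functions $T$ on $(M^n/S_n,\bar d_p,\pi_*P^n)$. Then
\[
c\,n^{-\min\{1/2,\ 1/p+1/m\}}\le\sigma_n\le C\,n^{-\min\{1/2,\ 1/p+1/m\}}.
\]
\end{theorem}

\begin{proof}
For the lower bound, use $T=\int h\,dP_n$ with a non-constant $1$-Lipschitz function $h$, and $T=n^{-1/p-1/m}R_y$. For $\beta\ge0$ the upper bound follows from \ref{lem:tails}. For $\beta<0$ one has $m\ge3$ and $p>p_*\coloneqq2m/(m-2)$. Then $d_p\le n^{1/p_*-1/p}d_{p_*}$, and \ref{lem:tails} for $p_*$ gives $\sigma_n\le Cn^{1/p_*-1/p-1/2}=Cn^{-1/p-1/m}$.
\end{proof}

\begin{theorem}[Absence of limits]\label{thm:nolimit}
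Assume that $p$ is not subcritical. Then $(\cX_n)$ has no $\dc$-Cauchy subsequence. Moreover, for arbitrary $a_n>0$, every $\dc$-Cauchy subsequence of $(M^n/S_n,a_n\bar d_p,\pi_*P^n)$ converges to the one-point space.
\end{theorem}

\begin{proof}
Consider a Cauchy subsequence, and let $b_n\coloneqq a_nn^{-1/p-1/m}$. We claim that $b_n\to0$ along it. This implies the second assertion by \ref{thm:size}. It also implies the first one, because $b_n=n^{-\beta/m}\ge1$ for $a_n=\sqrt n$.

Suppose that $b_n\ge b>0$ infinitely often along the subsequence. For these $n$, the functions $bR_y$ are observables. By \ref{lem:gaps}, the distribution function of $R_y-R_{y'}$ with $y\ne y'$ converges uniformly to one whose density is bounded independently of $y,y'$. Hence there is $\epsilon>0$ with the following property: for every $J$ and all sufficiently large such $n$, there are $J$ observables whose mutual Ky Fan distances exceed $3\epsilon$, even after adding arbitrary constants to them.

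By the Cauchy property, one fixed space in the subsequence is at distance less than $\epsilon$ from all later ones. This space then has arbitrarily many observables which are $\epsilon$-separated modulo constants. As the space is compact, this contradicts the Arzel\`a--Ascoli theorem.
\end{proof}

\section{A central limit theorem for sample spaces}\label{sec:clt}

In this section $p$ is subcritical. For $x\sim P^n$ and $h\in H$ let $\xi_n(h)\coloneqq n^{-1/2}\sum_ih(x_i)$. By the classical central limit theorem, the law of $(\xi_n(\phi_k))_{k\in\mathbb N}$ converges weakly to $\gamma$. Using Skorokhod's representation and gluing, we realize $\omega\sim\gamma$ and, for each $n$, a configuration with law $P^n$ on a common probability space, in such a way that $\xi_n(\phi_k)\to\omega_k$ almost surely for all $k$. Both $\xi_n$ and $\omega$ are linear isometries from $H$ into $L^2$, and therefore
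\begin{equation}\label{eq:coupling}
\xi_n(h)\to\omega(h)\quad\text{in }L^2,\qquad h\in H.
\end{equation}
This coupling is used throughout the section.

The first step is to show that observables do not see the small-scale structure of a sample. This is where the strict inequality $\beta>0$ is needed.

\begin{lemma}[Rounding of samples]\label{lem:cells}
For every $\epsilon>0$ there is a finite Borel partition of $M$ into cells such that
\[
\|f-\E[f\mid\cF_n]\|_2\le\epsilon\qquad\text{for all large $n$ and all }f\in\cL_n.
\]
Here $\cF_n$ is the sigma-algebra which records, for each $i$, the cell containing $x_i$.
\end{lemma}

\begin{proof}
As in \ref{lem:tails} we may assume $p\ge2$. By that lemma, the difference $g$ between $f$ and any conditional expectation of $f$ is bounded in $L^4$, uniformly in $n$ and $f$. Therefore,
\begin{equation}\label{eq:interp}
\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}\le C\|g\|_r^{1/3}.
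\end{equation}

Triangulate $M$, write each top-dimensional simplex as a bi-Lipschitz image of $[0,1]^m$, and subdivide this cube into cubes of side $\delta$, where $1/\delta\in\mathbb N$. Up to null sets, this partitions $M$ into cells $A$ with $P(A)\ge c\delta^m$. By \ref{app:sobolev} and scaling, $Q=P(\cdot\mid A)$ satisfies the hypothesis of \ref{lem:poincare} with $\Lambda_Q\le C\delta$. The constants do not depend on $\delta$.

Given $\cF_n$, the points $x_i$ are independent, the $n_A$ points in the cell $A$ have law $P(\cdot\mid A)$, and $f$ is symmetric in these points. Let $\E_A$ denote integration over them. If the points are revealed cell by cell, then the martingale increment of $f$ at the cell $A$ is a conditional expectation of $f-\E_Af$. Consider the event that $n_A\ge nP(A)/2$ for all $A$. On this event, \ref{app:mart}(3), Jensen's inequality, \ref{lem:poincare}, and \eqref{eq:grad} give
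\begin{align*}
\E\big[|f-\E[f\mid\cF_n]|^r\bigm|\cF_n\big]
&\le2\sum_A\E\big[|f-\E_Af|^r\bigm|\cF_n\big]\\
&\le C\delta^r\sum_An_A^{r/2-1}\sum_{i:\,x_i\in A}\E\big[|\nabla_if|^r\bigm|\cF_n\big]\\
&\le C\delta^r(n\delta^m)^{r/2-1}n^{1-r/2}=C\delta^{r\beta}.
\end{align*}
For fixed $\delta$, the complementary event has probability tending to zero, so its contribution vanishes in the limit by the $L^4$ bound. It remains to choose $\delta$ small and to apply \eqref{eq:interp}.
\end{proof}

Next we show that observables are close to $U$-statistics of bounded degree. The limit of each such statistic is then found as in \cite{RV,DM}.

\begin{lemma}[Compactness of observables]\label{lem:compact}
Let $f_j\in\cL_{n_j}$ be centered, with $n_j\to\infty$. Then a subsequence converges in $L^2$ to $F(\omega)$ for some $F\in L^2(\gamma)$.
\end{lemma}

\begin{proof}
Again we may assume $p\ge2$. Let $f=\sum_{k=1}^nU_{n,k}(u_k)$ be the Hoeffding decomposition \ref{app:hoeffding} of a centered $f\in\cL_n$. Apply \ref{lem:poincare} to the last $l$ variables, keeping the others fixed. By \eqref{eq:grad} and symmetry, $\E|\nabla_if|^r\le n^{-r/2}$, and so
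\[
\|f-\E[f\mid x_1,\dots,x_{n-l}]\|_r\le C(l/n)^{1/2}.
\]
On the other hand, by orthogonality,
\begin{align*}
\|f-\E[f\mid x_1,\dots,x_{n-l}]\|_2^2
&=\sum_k\Big(1-\tbinom{n-l}k\big/\tbinom nk\Big)\|u_k\|_2^2\\
&\ge\sum_k\big(1-e^{-kl/n}\big)\|u_k\|_2^2.
\end{align*}
For $n\ge N$ we take $l=\lceil n/N\rceil$ and obtain from \eqref{eq:interp} that $\sum_{k>N}\|u_k\|_2^2\le CN^{-1/3}$.

Given $\epsilon>0$, choose $N$ such that this bound is at most $\epsilon^2$, and choose a partition as in \ref{lem:cells}. Let $H_\epsilon\subset H$ be the finite-dimensional space of centered functions which are constant on its cells, and let $\bar u_k$ be the orthogonal projection of $u_k$ to $H_\epsilon^{\otimes k}$. Then $\E[U_{n,k}(u_k)\mid\cF_n]=U_{n,k}(\bar u_k)$. Thus, for large $n$,
\begin{equation}\label{eq:approx}
\Big\|f-\sum_{k\le N}U_{n,k}(\bar u_k)\Big\|_2\le2\epsilon,\qquad\|\bar u_k\|_2\le C.
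\end{equation}

For $h\in H_\epsilon$, the statistic $U_{n,k}(h^{\otimes k})$ equals $n^{k/2}\binom nk^{-1/2}$ times the $k$-th elementary symmetric polynomial of the numbers $h(x_i)/\sqrt n$. The power sums of these numbers converge in probability to $\omega(h),\|h\|_2^2,0,0,\dots$. By Newton's identities, $U_{n,k}(h^{\otimes k})$ converges in probability to a polynomial in $\omega(h)$. The tensors $h^{\otimes k}$ span the symmetric tensors in $H_\epsilon^{\otimes k}$. Hence the sum in \eqref{eq:approx} converges in probability to a function of $\omega$ along any subsequence on which the kernels $\bar u_k$ converge.

The kernels are bounded in a finite-dimensional space. By a diagonal argument, one subsequence of $(f_j)$ works for all $\epsilon=1,\frac12,\frac13,\dots$. By \eqref{eq:approx}, this subsequence is Cauchy in probability, and its limit is a function of $\omega$. The convergence holds in $L^2$ by \ref{lem:tails}.
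\end{proof}

The constants lost in the preceding estimates are recovered by an integration by parts.

\begin{lemma}[Limits of observables]\label{lem:limit}
The limit $F$ in \ref{lem:compact} belongs to $\cL$.
\end{lemma}

\begin{proof}
Let $v\in V_k$, and let $Z$ be a smooth vector field with $-\dv Z=v$. For Lipschitz functions $g$ on $M^n$ define
\[
\partial g\coloneqq n^{-1/2}\sum_i\langle\nabla_ig,Z(x_i)\rangle.
\]
Integration by parts gives $\E[\partial g]=\E[g\,\xi_n(v)]$. For $f\in\cL_n$ one has $|\partial f|\le\|Z\|_{L^p(P_n)}$ almost everywhere. By the law of large numbers, this bound converges to $\|Z\|_{L^p(P)}$, and
\[
\partial\xi_n(\phi_i)=\int\langle\nabla\phi_i,Z\rangle\,dP_n\longrightarrow\langle\phi_i,v\rangle,
\]
in both cases boundedly and in probability.

Let $\Psi\in C_c^\infty(V_k)$, and apply the integration by parts to $g=f_j\,\Psi(\xi_n(\phi_1),\dots,\xi_n(\phi_k))$ with $n=n_j$. In the limit we obtain
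\[
\Big|\int_{V_k}F_k(a)\big(\langle a,v\rangle\Psi(a)-\partial_v\Psi(a)\big)\,\gamma_k(da)\Big|\le\|Z\|_{L^p(P)}\int_{V_k}|\Psi|\,d\gamma_k.
\]
By \ref{app:flow} we may replace $\|Z\|_{L^p(P)}$ by $\|v\|_*$. If $\psi$ denotes $\Psi$ times the density of $\gamma_k$, then the inequality reads $|\int F_k\,\partial_v\psi\,da|\le\|v\|_*\int|\psi|\,da$. Thus, the distributional derivative $\partial_vF_k$ is bounded by $\|v\|_*$ for every $v\in V_k$. The claim follows from \ref{lem:finite}.
\end{proof}

\begin{lemma}[Realization of observables]\label{lem:recovery}
For each $F\in\cL$, the $L^2$ distance from $F(\omega)$ to $\cL_n$ tends to zero.
\end{lemma}

\begin{proof}
It suffices to approximate the function $G$ of \ref{lem:cyl}. The symmetric functions $g_n\coloneqq G(\xi_n(\phi_1),\dots,\xi_n(\phi_k))$ converge to $G(\omega_1,\dots,\omega_k)$ in $L^2$ and satisfy
\[
|g_n(x)-g_n(y)|\le\sqrt n\,\max_{u\in K}\frac1n\sum_i|u(x_i)-u(y_i)|.
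\]
For $p=1$ the functions $u\in K$ are $1$-Lipschitz, so $g_n\in\cL_n$, and we are done.

Let $p>1$, and choose $\theta$ with $\max_K\|u\|_W<\theta<1$. Let $A_n$ be the symmetric set of all $x\in M^n$ such that $\|\nabla u\|_{L^r(P_n)}\le\theta$ for every $u\in K$. As $K$ is compact in $C^2(M)$, one has $P^n(A_n)\to1$, and
\[
|u(a)-u(b)|\le d(a,b)\big(|\nabla u(a)|+Cd(a,b)\big),\qquad u\in K,\quad a,b\in M.
\]
By H\"older's inequality, all $x\in A_n$ and $y\in M^n$ satisfy
\[
|g_n(x)-g_n(y)|\le\sqrt n\,d_p(x,y)\big(\theta+Cd_r(x,y)\big).
\]
Since $M$ is bounded, $d_r\le Cd_p^{\min\{1,p/r\}}$. Hence there is $\delta>0$, independent of $n$, such that $|g_n(x)-g_n(y)|\le\sqrt n\,d_p(x,y)$ whenever $x\in A_n$ and $d_p(x,y)\le\delta$. For $d_p(x,y)>\delta$ the same inequality holds as soon as $\sqrt n\,\delta\ge2\sup|G|$.

Thus, for large $n$, the function $x\mapsto\inf_{y\in A_n}(g_n(y)+\sqrt n\,d_p(x,y))$ belongs to $\cL_n$ and agrees with $g_n$ on $A_n$. After truncation at $\pm\sup|G|$, it converges to $G(\omega_1,\dots,\omega_k)$ in $L^2$.
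\end{proof}

\begin{theorem}[Gaussian limit of sample spaces]\label{thm:clt}
If $p$ is subcritical, then
\[
\lim_{n\to\infty}\dc(\cX_n,\cG)=0.
\]
More precisely, under the coupling \eqref{eq:coupling}, the sets $\cL_n$ converge to $\cL$ in the Hausdorff distance of $L^2$. The centered elements of $\cL$ form a compact subset of $L^2(\gamma)$.
\end{theorem}

\begin{proof}
All sets of observables are stable under adding constants, so it suffices to consider centered ones. By \ref{lem:compact} and \ref{lem:limit}, $\sup_{f\in\cL_n}\operatorname{dist}(f,\cL)\to0$.

Given centered $F_j\in\cL$, Lemma~\ref{lem:recovery} provides $n_j\to\infty$ and centered $f_j\in\cL_{n_j}$ with $\|f_j-F_j(\omega)\|_2\le1/j$. By \ref{lem:compact} and \ref{lem:limit}, a subsequence of $(F_j)$ converges in $\cL$. This proves compactness. The functions $F\mapsto\operatorname{dist}(F(\omega),\cL_n)$ are $1$-Lipschitz and tend to zero pointwise by \ref{lem:recovery}. Hence they do so uniformly on this compact set. Finally, the Ky Fan distance is at most the $L^2$ distance to the power $2/3$.
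\end{proof}

\begin{corollary}[Limit laws of Lipschitz statistics]\label{cor:laws}
Let $p$ be subcritical. If $T_n$ are $1$-Lipschitz functions on $(M^n/S_n,\bar d_p)$, then $\sqrt n(T_n-\E T_n)$ is tight, and each of its limit laws is the law of a centered element of $\cL$. Every such law is the limit for some sequence $(T_n)$. Moreover, $\sqrt n\,\sigma_n$ converges to the Sobolev constant $\Lambda$ in \eqref{eq:Lambda}.
\end{corollary}

\begin{proof}
Apply \ref{thm:clt} to $\sqrt n\,T_n\in\cL_n$. The supremum of $\sd(F)$ over $\cL$ is at most $\Lambda$ by \ref{lem:finite}. It is at least $\Lambda$ because $\omega(h)\in\cL$ whenever $\|h\|_W\le1$.
\end{proof}

The corollary applies, for instance, to the distance from a sample to its $q$-means or $(\mathbf k)$-means in the sense of \cite[5.1]{HMPS}, since this is the distance to a subset of sample space. The number $q$ and the partition $(\mathbf k)$ may depend on $n$ in any way, and no uniqueness or non-degeneracy of population means is required.

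\section{Recovering the base space}\label{sec:rigid}

In this section $(M',P')$ is a second pair satisfying our standing assumptions, and the objects associated with it carry a prime. We assume that $p>1$ and that $p$ is subcritical for both manifolds. We first show that the observables of $\cG$ determine its linear structure. Then we show what this linear structure determines about $M$.

\begin{lemma}[Exact couplings]\label{lem:exact}
If $\dc(\cG,\cG')=0$, then $\omega$ and $\omega'$ can be coupled such that $\cL$ and $\cL'$ coincide as sets of random variables.
\end{lemma}

\begin{proof}
Choose couplings $\Gamma_j$ under which the Hausdorff distances tend to zero. They have fixed marginals, so we may assume that they converge weakly to a coupling $\Gamma$.

Let $F\in\cL$, and choose $F_j'\in\cL'$ whose Ky Fan distance to $F$ under $\Gamma_j$ tends to zero. The laws of $F_j'$ converge and their variances are bounded, so their means are bounded. By the compactness in \ref{thm:clt}, a subsequence converges in $L^2$ to some $F'\in\cL'$. Along it, $\int\min\{|F-F'|,1\}\,d\Gamma_j\to0$. Since the marginals are fixed, $F$ and $F'$ can be approximated in $L^1(\Gamma_j)$ by bounded continuous functions, uniformly in $j$. Hence these integrals converge to the corresponding integral under $\Gamma$, and $F=F'$ holds $\Gamma$-almost surely. The reverse inclusion follows by symmetry.
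\end{proof}

\begin{definition}[Flat observables]\label{def:flat}
An observable $F\in\cL$ is called \emph{maximal} if the following holds for all $t\in\R$ and $G\in\cL$: if $G\le0$ almost surely on $\{F\le t\}$, then $G\le(F-t)_+$ almost surely. It is called \emph{flat} if both $F$ and $-F$ are maximal.
\end{definition}

This definition refers only to $\cL$ as a set of random variables. Maximal observables play the role of Busemann functions, and the next proof is modeled on the use of two opposite Busemann functions in splitting theorems.

\begin{lemma}[Linearity of flat observables]\label{lem:flat}
The flat observables are exactly the functions $c+\omega(h)$ with $c\in\R$, $h\in W$, and $\|h\|_W=1$.
\end{lemma}

\begin{proof}
The space $W$ is isometric to a closed subspace of the $L^r$ vector fields, with $1<r<\infty$. Thus, it is uniformly convex and reflexive, and $W^*$ is uniformly smooth. Since $V$ separates the points of $W$, it is dense in $W^*$.

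Let $F=c+\omega(h)$ with $\|h\|_W=1$. Then $F(\omega+v)=F(\omega)+\langle v,h\rangle$, so $F\in\cL$. Let $t$ and $G$ be as in \ref{def:flat}. For $0<a<1$ choose $v\in V$ with $\|v\|_*\le1$ and $\langle v,h\rangle=a$. For almost every $\omega$ and all rational $s>(F(\omega)-t)_+/a$, one has $F(\omega-sv)\le t$ and hence $G(\omega)\le G(\omega-sv)+s\le s$. Letting $a\to1$ shows that $F$ is maximal. The same applies to $-F$.

Conversely, let $F$ be maximal. Fix a Borel version of $F$ and a $V_{\mathbb Q}$-invariant set of full measure on which \eqref{eq:lip} holds for all $v\in V_{\mathbb Q}$. For $j\in\mathbb N$ let
\[
G_j(\omega)\coloneqq\inf\{\|w\|_*:w\in V_{\mathbb Q},\ F(\omega+w)\le-j\}\in[0,\infty].
\]
By \ref{lem:finite}, the truncations of $G_j$ belong to $\cL$, and they vanish on $\{F\le-j\}$. Therefore, $G_j\le(F+j)_+$ almost surely. Thus, for almost every $\omega$ and all large $j$, there is $w_j\in V_{\mathbb Q}$ with
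\[
F(\omega+w_j)\le-j,\qquad\|w_j\|_*\le F(\omega)+j+1/j.
\]
In particular, $F$ is not almost surely constant. By \eqref{eq:lip}, $F(\omega+v)+j\le\|w_j-v\|_*$ for all $v\in V_{\mathbb Q}$. It follows that $\|w_j\|_*\to\infty$ and that
\[
F(\omega+v)+F(\omega-v)-2F(\omega)\le\|w_j-v\|_*+\|w_j+v\|_*-2\|w_j\|_*+2/j.
\]
The right-hand side tends to zero by uniform smoothness.

If $F$ is flat, then this applies to $-F$ as well, so the left-hand side vanishes almost surely. The continuous functions $F_k$ inherit this identity and are therefore affine. Hence $F=c+\omega(h)$ for some non-zero $h\in H$. By \eqref{eq:lip}, $|\langle v,h\rangle|\le\|v\|_*$ for all $v\in V$, and reflexivity gives $h\in W$ with $\|h\|_W\le1$. Maximality with $t=c$ and $G=\omega(h)/\|h\|_W$ shows that $\|h\|_W=1$.
\end{proof}

It remains to understand linear maps which preserve both the $L^2$ norm and the Sobolev norm. The next proof starts from Lamperti's observation \cite{Lamperti} that isometries of $L^r$ preserve disjointness. Isometries of inhomogeneous Sobolev norms on Euclidean domains are studied in \cite{DK}. Our norm controls only gradients, so an additional argument is needed to obtain a positive operator. From there on, the conclusion is analogous to the theorem that diffusion determines the manifold \cite{ABE}.

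\begin{lemma}[Simultaneous isometries]\label{lem:lamperti}
Assume $p\ne2$. Let $U\colon H'\to H$ be a unitary operator which maps $W'$ isometrically onto $W$. Then there is an isometry $\tau$ of $M$ onto $M'$ such that $\tau_*P=P'$ and, up to a global sign, $Uh=h\circ\tau$.
\end{lemma}

\begin{proof}
Extend $U$ to a unitary operator $L^2(P')\to L^2(P)$ by $U1=1$. It maps $W^{1,r}(M')$ onto $W^{1,r}(M)$ and preserves the energy $\cE(g)\coloneqq\|\nabla g\|_{L^r}^r$.

\emph{Step 1: Disjoint gradients.} For Euclidean vectors $a,b$ and $r>2$,
\[
|a+b|^r+|a-b|^r\ge2(|a|^2+|b|^2)^{r/2}\ge2|a|^r+2|b|^r.
\]
For $r<2$ both inequalities are reversed. In either case, the outer terms are equal if and only if $a=0$ or $b=0$. Write $g\perp h$ if $|\nabla g|\,|\nabla h|=0$ almost everywhere. This is equivalent to $\cE(g+h)+\cE(g-h)=2\cE(g)+2\cE(h)$, so $U$ and $U^{-1}$ preserve the relation $\perp$.

\emph{Step 2: Locally constant functions.} Let $g\in L^2(P')$ be locally constant on an open set $O$, and let $\theta\colon\R\to\R$ be smooth with bounded derivative. We claim that $U^{-1}(\theta\circ Ug)$ is locally constant on $O$.

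Let $B$ be a ball whose closure lies in $O$, and approximate $g$ in $L^2$ by smooth functions $g_j$ which are constant on $B$. Every $\chi\in C_c^\infty(B)$ satisfies $g_j\perp\chi$ and hence $Ug_j\perp U\chi$. By the chain rule $\theta\circ Ug_j\perp U\chi$, and hence $U^{-1}(\theta\circ Ug_j)\perp\chi$. As $\chi$ is arbitrary, $U^{-1}(\theta\circ Ug_j)$ is constant on $B$. The claim follows by passing to the limit in $L^2$.

Now let $C_1,\dots,C_k\subset M'$ be disjoint, non-empty, connected open sets whose union has full measure. By the claim, the $k$-dimensional space $\operatorname{span}(U\one_{C_1},\dots,U\one_{C_k})$ is stable under composition with every such $\theta$. Hence each of its elements takes at most $k$ values. The level sets of a basis generate a finite partition of $M$, and a generic element of the space separates the atoms of this partition. Composing this element with suitable $\theta$ gives the indicators of all atoms. Thus, the space is spanned by the indicators of a partition of $M$ into $k$ sets of positive measure.

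\emph{Step 3: Small balls.} Fix $\rho_0>0$ below the injectivity radius of $M'$ such that all balls of radius $\rho_0$ have measure less than $1/2$. Let $B$ be an open ball of radius less than $\rho_0$. A hyperplane through the origin in normal coordinates cuts $B$ into two open halves $C_1,C_2$. Set $C_3\coloneqq M'\setminus\overline B$. All of the sets $C_i$ and $M'\setminus\overline{C_i}$ are connected; this is also true when $M'$ is a circle.

By Step~2 with $k=2$, each $U\one_{C_i}$ takes exactly two values. By Step~2 with $k=3$, these functions are constant on the sets of a partition $D_1,D_2,D_3$ of $M$. Any two of them are linearly independent modulo constants. After relabeling, therefore, $U\one_{C_i}=c_i\one_{D_i}+b_i$. Their sum equals $1$, which forces $c_1=c_2=c_3\eqqcolon c$. Since $U$ preserves covariances,
\[
P'(C_i)P'(C_j)=c^2P(D_i)P(D_j),\qquad i\ne j.
\]
These three equations give $P'(C_i)=|c|P(D_i)$, and summation gives $|c|=1$. With $w\coloneqq P'(B)$ and $D\coloneqq D_1\cup D_2$ we have shown that
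\[
U(\one_B-w)=c\,(\one_D-w),\qquad P(D)=w,\qquad c=\pm1.
\]
This function is bounded by $1$ and depends continuously in $L^2$ on the center and radius of $B$. Its third moment $c\,w(1-w)(1-2w)$ is therefore continuous, and it never vanishes. Hence $c$ is the same for all $B$. Replacing $U$ by $-U$ on $H'$ if necessary, we may assume that $c=1$. Then $U\one_B=\one_D\ge0$.

\emph{Step 4: Multiplicativity.} By Vitali's covering theorem, every open set is a countable disjoint union of such balls, up to a null set. By outer regularity, $U\one_A\ge0$ for all Borel sets $A$. So $U$ is positive, and so is $U^{-1}=U^*$. Consequently, $U$ preserves pointwise minima and the $L^\infty$ norm. Indicators are characterized by $\min\{g,1-g\}=0$, so $U$ maps indicators to indicators and preserves their products. It is therefore an algebra isomorphism $L^\infty(P')\to L^\infty(P)$. In particular, it commutes with composition by continuous functions. It preserves integrals because it is unitary and fixes $1$.

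\emph{Step 5: The isometry.} The operator $U$ preserves the first variation
\[
\cE(g;h)\coloneqq\frac1r\frac d{dt}\Big|_{t=0}\cE(g+th)=\int|\nabla g|^{r-2}\langle\nabla g,\nabla h\rangle.
\]
As $(p-1)(r-1)=1$, bounded functions $g\ge1$ and $h$ in $W^{1,r}$ satisfy, on either manifold,
\[
\int h\,|\nabla g|^r=\cE(g;gh)-\cE(g^p/p;h).
\]
Let $g\ge1$ be $1$-Lipschitz on $M'$, and let $\chi\ge0$ be smooth on $M$. By this identity and Step~4,
\[
\int\chi\,|\nabla Ug|^r\,dP=\int(U^{-1}\chi)\,|\nabla g|^r\,dP'\le\int U^{-1}\chi\,dP'=\int\chi\,dP.
\]
Hence $|\nabla Ug|\le1$ almost everywhere, and $Ug$ has a $1$-Lipschitz version. The same holds for $U^{-1}$, and the restriction $g\ge1$ is removed by adding constants. Thus, $U$ is a bijection between the sets of $1$-Lipschitz functions. By density it restricts to an algebra isomorphism $C(M')\to C(M)$, which is the composition with a homeomorphism $\tau\colon M\to M'$. This map is an isometry because the $1$-Lipschitz functions determine the distance. Finally, $\tau_*P=P'$ because $U$ preserves integrals.
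\end{proof}

\begin{theorem}[Spectral and metric rigidity]\label{thm:rigid}
Let $p>1$ be subcritical for $M$ and $M'$. Then $\dc(\cX_n,\cX_n')$ converges as $n\to\infty$.
\begin{enumerate}
\item For $p=2$, the limit is zero if and only if $\lambda_k=\lambda_k'$ for all $k$.
\item For $p\ne2$, the limit is zero if and only if there is an isometry $\tau$ of $M$ onto $M'$ with $\tau_*P=P'$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \ref{thm:clt}, the limit exists and equals $\dc(\cG,\cG')$. The condition in (1) is sufficient by \ref{ex:two}. The condition in (2) is sufficient because it makes $\cX_n$ and $\cX_n'$ isomorphic.

Assume that $\dc(\cG,\cG')=0$, and take the coupling of \ref{lem:exact}. Then $\cL$ and $\cL'$ have the same centered flat observables. By \ref{lem:flat}, there is a norm-preserving bijection $U\colon W'\to W$ such that
\[
\omega'(h)=\omega(Uh)\quad\text{almost surely},\qquad h\in W'.
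\]
As $\omega$ and $\omega'$ are linear isometries into $L^2$, the map $U$ is linear and preserves the $L^2$ norm. It therefore extends to a unitary operator $H'\to H$. For $p=2$, this operator identifies the Dirichlet forms together with their domains, so $\Delta$ and $\Delta'$ are unitarily equivalent. For $p\ne2$, Lemma~\ref{lem:lamperti} applies.
\end{proof}

\begin{example}[Loss of topology]\label{ex:iso}
There are closed Riemannian manifolds with non-isomorphic fundamental groups whose sample spaces, for the normalized volume measures, satisfy $\dc(\cX_n,\cX_n')\to0$ for $p=2$ and for no other subcritical $p>1$.
\end{example}

\begin{proof}
Vign\'eras \cite{Vigneras} constructed isospectral closed manifolds with non-isomorphic fundamental groups. Apply \ref{thm:rigid}.
\end{proof}

\appendix
\section{Classical tools}

\begin{theorem}[Martingale inequalities]\label{app:mart}
Let $1<r\le2$, and let $X_0,\dots,X_n$ be a square-integrable martingale with increments $D_k$ and conditional expectations $\E_k$. Then:
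\begin{enumerate}
\item $\E|X_n-X_0|^r\le C_r\,\E\big(\sum_k\E_{k-1}D_k^2\big)^{r/2}$ \cite{BG};
\item $\E\max_k|X_k|^r\le(r/(r-1))^r\,\E|X_n|^r$ (Doob's inequality);
\item $\E|X_n-X_0|^r\le2\sum_k\E|D_k|^r$ \cite{vBE}.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sobolev--Poincar\'e inequality {\cite{Hebey,Mazya}}]\label{app:sobolev}
Let $1<r\le\infty$ with $1/r-1/2\le1/m$. On $(M,P)$, and on $[0,1]^m$ with Lebesgue measure, there is a constant $C$ such that $\sd(h)\le C\|\nabla h\|_{L^r}$ for all $h\in W^{1,r}$.
\end{theorem}

\begin{theorem}[Hoeffding decomposition {\cite[Section~11.4]{vdV}}]\label{app:hoeffding}
Every centered symmetric $f\in L^2(P^n)$ can be written uniquely as
\[
f=\sum_{k=1}^nU_{n,k}(u_k),\qquad U_{n,k}(u)\coloneqq\tbinom nk^{-1/2}\sum_{i_1<\dots<i_k}u(x_{i_1},\dots,x_{i_k}),
\]
with symmetric kernels $u_k\in H^{\otimes k}$. Terms with different index sets are orthogonal. In particular, $\|U_{n,k}(u)\|_2=\|u\|_2$.
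\end{theorem}

\begin{lemma}[Heat flow]\label{app:heat}
There is $\kappa\ge0$ such that $\|e^{-t\Delta}h\|_W\le e^{\kappa t}\|h\|_W$ for all $t>0$ and $h\in W$. For fixed $t>0$, the operators $(1-\Pi_k)e^{-t\Delta}\colon H\to W$ tend to zero in norm as $k\to\infty$.
\end{lemma}

\begin{proof}
By compactness, the Bakry--\'Emery Ricci tensor of $(M,P)$ has a lower bound $-\kappa$. This implies the gradient bound $|\nabla e^{-t\Delta}h|\le e^{\kappa t}e^{-t\Delta}|\nabla h|$ \cite[Section~3.2]{BGL}, and $e^{-t\Delta}$ contracts $L^r(P)$. The norm in the second claim is at most $\sum_{j>k}e^{-t\lambda_j}\|\nabla\phi_j\|_\infty$. This series converges by Weyl's law, since elliptic regularity bounds $\|\nabla\phi_j\|_\infty$ by a polynomial in $\lambda_j$.
\end{proof}

\begin{lemma}[Dual norms and flows]\label{app:flow}
For $v\in V$, the norm $\|v\|_*$ is the infimum of $\|Z\|_{L^p(P)}$ over all smooth vector fields $Z$ with $-\dv Z=v$.
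\end{lemma}

\begin{proof}
Every such $Z$ satisfies $\langle v,h\rangle=\int\langle Z,\nabla h\rangle\,dP$, so $\|v\|_*\le\|Z\|_{L^p(P)}$. The infimum is the $L^p$ distance from $Z_0\coloneqq\nabla\Delta^{-1}v$ to the smooth fields $Y$ with $\dv Y=0$. By the Hahn--Banach theorem, it equals $\int\langle Z_0,\alpha\rangle\,dP$ for a field $\alpha$ with $\|\alpha\|_{L^r(P)}\le1$ which annihilates all such $Y$. By de Rham's theorem, $\alpha=\nabla h$ for some $h\in W$. Hence the infimum equals $\langle v,h\rangle\le\|v\|_*$.
\end{proof}

\end{document}
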